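\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Sph}{\widehat{\mathbb{C}}}
\newcommand{\Cex}{C_{\mathrm{ex}}}
\newcommand{\Capp}{C_{\mathrm{ap}}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\title{Channel Thresholds for Realizing All Linear Maps\\
with Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many output channels a two layer linear convolutional network needs in order to represent all linear predictors on inputs of length $D$ with $R$ channels. For kernel size $K$, Jagadeesan, Razenshteyn and Gunasekar placed this number between $\min\{R,D\}/K$ and $\min\{R,D\}$, and asked for tight conditions. We show that there are two different thresholds. (a) We give an exact formula for the number of channels needed to \emph{approximate} every predictor. For small kernels it is about $R-R^2(K-1)/D$. (b) \emph{Realizing} every predictor takes more: for small kernels, about $R-R^2(K-1)/(2D)$ channels are necessary and sufficient, and the constant $2$ is sharp. The lower bound comes from a predictor that reads a single coordinate of each input channel. Between the two thresholds, which can be $\Omega(R)$ apart, the regularizer induced by the $\ell_2$ norm of the weights is finite almost everywhere, but exceeds its semidefinite relaxation by an unbounded factor.
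\end{abstract}

\section{Introduction}

Penalizing the $\ell_2$ norm of the weights of a network induces a regularizer on functions: the least squared norm of weights that compute a given function. For linear convolutional networks this regularizer was studied by \citet{GLSS18}, and by \citet{JRG22} for general kernel size $K$, number of output channels $C$, and number of input channels $R$. The latter work proves that the regularizer does not depend on $C$ when $R=1$. It also identifies what limits any extension to $R>1$. If $C$ is too small, some linear predictors cannot be computed at all, and their cost is infinite.

We ask: \textit{At what number of output channels does this obstruction disappear?} For inputs of length $D$, let $\mathcal{F}_{K,C}\subseteq\bR^{D\times R}$ be the set of predictors computed by the network, and define
\[
\Cex=\min\{C:\mathcal{F}_{K,C}=\bR^{D\times R}\},\qquad
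\Capp=\min\{C:\mathcal{F}_{K,C}\text{ is dense in }\bR^{D\times R}\}.
\]
\citet[Section 4.1 and Appendix D.1]{JRG22} proved
\begin{equation}\label{eq:old}
\min\{R,D\}/K\;\le\;\Cex\;\le\;\min\{R,D\}
\end{equation}
and posed the tight condition as an open question. The two sides of \eqref{eq:old} differ by a factor of $K$.

\subsection{Our contribution}

We determine $\Capp$ for all parameters, and $\Cex$ asymptotically whenever $RK$ is much smaller or much larger than $D$. Our main finding concerns small kernels. Starting from the trivial choice $C=R$, exact realization can save only \emph{half} as many channels as a count of parameters suggests, and it can always save that half.

\begin{theorem}[Simplified statement]\label{thm:informal}
Let $k=K-1\ge1$ and suppose that $R$ divides $D$. Then
\[
\Capp=\Big\lceil R-\frac{R^2k}{D+Rk}\Big\rceil,
\qquad
R-\frac{R^2k}{2D}\;\le\;\Cex\;\le\;R-\frac{R^2k}{2D+Rk}+3 .
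\]
\end{theorem}

The full statements (Corollary~\ref{cor:ap} and Theorems~\ref{thm:lower} and~\ref{thm:upper}) do not need divisibility. As an example, take $D=1024$, $R=64$ and $K=9$. Then \eqref{eq:old} gives $8\le\Cex\le64$, while Theorem~\ref{thm:informal} gives $\Capp=43$ and $48\le\Cex\le54$.

\paragraph{Proof technique.} Saving $n$ channels is equivalent to finding $n$ polynomial relations among the columns of the predictor whose Sylvester matrix has full row rank. For the lower bound we exhibit a predictor whose low degree relations all have a gap in their coefficients. The upper bound must hold for every predictor, so we cannot assume general position. Instead we repair a deficient Sylvester matrix one step at a time. The key step (Lemma~\ref{lem:two}) raises the degree of one relation, which adds one row to the matrix and at least \emph{two} to its rank.

\paragraph{Consequences for the induced regularizer.} For $\Capp\le C<\Cex$ the induced regularizer is finite almost everywhere. Nevertheless it is not convex, and it is not within any constant factor of the semidefinite program (SDP) of \citet{JRG22} (Corollary~\ref{cor:reg}).

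\subsection{Related Work}

We know of no earlier improvement of \eqref{eq:old}. \citet{KMMT22,KMST24} describe the function spaces of deep linear convolutional networks, mainly with one channel per layer, through factorizations of scalar polynomials. The distinction between filling a space and having full dimension in it appears in \citet{KTB19} for polynomial activations. The numbers $\Capp$ and $\Cex$ are analogous to the generic and maximum ranks of tensors, and the divergence of weights near a non-realizable limit is familiar from that setting \citep{DL08}. The general comparison of \citet{BT15} doubles the number of summands. Here it gives $\Cex\le2\Capp$, which is weaker than $\Cex\le R$ for small kernels.

Our language comes from linear systems theory. Minimal polynomial bases were developed by \citet{F75}, and their relation to ranks of Sylvester and B\'ezout matrices by \citet{BKAK78}. Lemma~\ref{lem:criterion} translates this theory to networks. \citet{ABKW90} determine the least \emph{total} degree of a rational matrix interpolant from controllability indices, and Theorem~\ref{thm:closure} is in the same spirit. Its proof uses a genericity theorem of \citet{DV19}. A network bounds the degree of \emph{each} column separately, and this is the source of the gap between $\Capp$ and $\Cex$.

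\subsection{Notation}

Throughout, $2\le K\le D$, and
\[
k=K-1,\qquad m=\lfloor D/R\rfloor .
\]
(For $K=1$ both thresholds equal $\min\{R,D\}$.) We write $P_j$ for the real polynomials in $x$ of degree less than $j$, with $P_j=\{0\}$ for $j\le0$. A polynomial or polynomial vector of degree at most $d$ may be assigned the \emph{formal degree} $d$. Its value at $\infty$ is then its coefficient of $x^d$, so it can be evaluated on $\Sph=\bC\cup\{\infty\}$. Formal degrees add under multiplication. We write $y\cdot u=\sum_r y_ru_r$, without conjugation, and take complements $\perp$ with respect to this product. The standard basis vectors are $\mathbf e_r$, and $t_+=\max\{t,0\}$.

\subsection{Multi-channel linear convolutional network}

The network of \citet{JRG22} applies a circular convolution with kernel size $K$ from $R$ channels to $C$ channels, followed by a linear layer with one output. Identify $\bR^D$ with the ring $A=\bR[x]/(x^D-1)$, so that a predictor is a vector $W=(w_1,\dots,w_R)^\top\in A^R$. Up to a fixed scalar factor, the network computes
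\begin{equation}\label{eq:net}
W=Uv,\qquad U\in P_K^{R\times C},\quad v\in A^C,
\end{equation}
where $U$ holds the kernels and $v$ the linear layer. We then call $W$ \emph{realizable with $C$ channels}.

\paragraph{Fourier representation.} Let $Z$ be the set of $D$-th roots of unity. An element of $A$ is the same as a function on $Z$ that commutes with complex conjugation. Thus \eqref{eq:net} says that $W(z)=U(z)v(z)$ for all $z\in Z$.

\section{Approximate realization in the function space}\label{sec:approx}

For $j\ge0$, let
\[
h_W(j)=\dim\operatorname{span}\{x^iw_r:\ 0\le i<j,\ 1\le r\le R\}.
\]
This is the rank of the $D\times Rj$ matrix formed by $j$ consecutive shifts of $W$. The lower bound in \eqref{eq:old} comes from $h_W(1)\le CK$. Taking all $j$ into account describes the closure of the function space completely.

\begin{theorem}[Closure]\label{thm:closure}
A predictor $W$ lies in the closure of $\mathcal{F}_{K,C}$ if and only if $h_W(j)\le C(k+j)$ for all $j\ge1$.
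\end{theorem}

\begin{corollary}\label{cor:ap}
For all $D$, $K$ and $R$,
\[
\Capp=\Big\lceil\max\Big\{\frac{Rm}{m+k},\ \frac{D}{m+K}\Big\}\Big\rceil .
\]
The set $\mathcal{F}_{K,C}$ has measure zero if $C<\Capp$, and its complement has measure zero if $C\ge\Capp$.
\end{corollary}

The proofs are in Appendix~\ref{app:closure}. The choice $v=(1,x^K,x^{2K},\dots)^\top$ realizes every predictor with $\lceil D/K\rceil$ channels. Hence
\begin{equation}\label{eq:large}
\Big\lceil\frac{D}{K+m}\Big\rceil\le\Capp\le\Cex\le\Big\lceil\frac DK\Big\rceil .
\end{equation}
For $RK\gg D$ this determines both thresholds up to a factor $1+o(1)$ and rounding. We next show that they separate for smaller kernels.

\section{Main technical tool: Sylvester maps of relations}\label{sec:exact}

A \emph{relation} of $W$ is a vector $y\in\bR[x]^R$ with $y\cdot W=0$ in $A$. Let $M$ be the module of all relations, and $M_d$ the space of those of degree at most $d$. A \emph{system} is a list $Y=(y_1,\dots,y_n)$ of relations, called its rows, with formal degrees $d_1,\dots,d_n\ge0$. Its \emph{Sylvester map} is
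\[
\Phi_Y:P_k^R\to\bigoplus_{i=1}^nP_{d_i+k},\qquad u\mapsto(y_1\cdot u,\dots,y_n\cdot u).
\]
We call the system \emph{full} if $\Phi_Y$ is surjective. The empty system is full.

\begin{lemma}\label{lem:criterion}
Let $0\le n<R$. Then $W$ is realizable with $R-n$ channels if and only if it has a full system with $n$ rows.
\end{lemma}

The proof is in Appendix~\ref{app:bases}. Informally, the domain of $\Phi_Y$ is a budget of $Rk$ dimensions, and each saved channel spends $d_i+k$ of them. For a typical predictor the price of a channel is about $m+k$. We show that in the worst case it is about $2m$ when $k\ll m$.

\subsection{A predictor that needs more channels}

Let $\psi$ be the piecewise linear function on $[0,\infty)$ that interpolates $1/(1+\kappa)$ at the integers:
\[
\psi(\kappa)=\frac{2a-\kappa}{a(a+1)}\qquad\text{for }a-1\le\kappa\le a,\quad a=1,2,\dots
\]
By convexity, $\psi(\kappa)\ge1-\kappa/2$ everywhere, and $\psi(\kappa)>1/(1+\kappa)$ at every non-integer $\kappa$.

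\begin{theorem}[Lower bound]\label{thm:lower}
Let $R\le D$. If $W^\ast=(1,x^m,x^{2m},\dots,x^{(R-1)m})^\top$ is realizable with $C$ channels, then $C\ge R\,\psi(k/m)$. In particular,
\[
\Cex\ge R-\frac{Rk}{2m}.
\]
\end{theorem}

The predictor $W^\ast$ adds up one coordinate from each input channel, at equally spaced positions. When $R$ divides $D$ we have $\Capp=\lceil R/(1+k/m)\rceil$. So $\Cex-\Capp=\Omega(R)$ for every fixed non-integer value of $k/m$. The proof is in Appendix~\ref{app:lower}.

\subsection{Tightness of the lower bound for small kernels}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $D$, $K$ and $R$,
\[
\Cex\le R-\frac{R^2k}{2D+Rk}+3 .
\]
\end{theorem}

\paragraph{Proof sketch.} We begin with independent relations of low degree. A relation of degree $\mu$ adds $\mu+k$ dimensions to the target of $\Phi_Y$, and the rank is at least $k$ per relation. The deficit is therefore at most $\mu$ per relation. The following lemma removes one unit of deficit at the price of one more target dimension.

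\begin{lemma}[Two for one]\label{lem:two}
Let $Y$ be a system whose first $i-1$ rows form a full system and whose first $i$ rows do not. Suppose there is $y'\in M_{d_i+1}$ such that the polynomials $y'\cdot u$ with $u\in\ker\Phi_Y$, of formal degree $d_i+k$, have no common zero in $\Sph$. Then replacing $y_i$ by a suitable relation of formal degree $d_i+1$ increases $\rank\Phi_Y$ by at least $2$.
\end{lemma}

\noindent The total price of a channel is thus at most $2\mu+k$. The lemma follows from the invertibility of the B\'ezout matrix of two coprime polynomials. We also show that its hypothesis can fail only when the rank is already large, and we choose the starting relations so that such a failure does no harm. The full proof is in Appendix~\ref{app:upper}.

\medskip
The additive constant in Theorem~\ref{thm:upper} hides the point at which the first channel can be saved. The same lemma locates that point too.

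\begin{theorem}[The first saved channel]\label{thm:first}
Let $4\le R\le D$. If $Rk<2m$, then $\Cex=R$. If $(R-1)(R-3)k>2D$, then $\Cex\le R-1$.
\end{theorem}

As $R\to\infty$ and $D/R^2\to\infty$, the least kernel size with $\Cex<R$ is therefore $(2+o(1))D/R^2$. By Corollary~\ref{cor:ap}, the least kernel size with $\Capp<R$ is $(1+o(1))D/R^2$.

\subsection{Implications of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

\subsubsection{The factor two is sharp}

\begin{corollary}\label{cor:two}
\textup{(a)} If $Rk/D\to0$ and $R^2k/D\to\infty$, then
\[
R-\Capp\sim\frac{R^2k}{D}\qquad\text{and}\qquad R-\Cex\sim\frac{R^2k}{2D}.
\]
\textup{(b)} Let $R$ divide $D$, and regard the thresholds as functions of the kernel size. If $2k+1\le D$, then $\Cex(2k+1)\le\Capp(k+1)+3$. This fails if $2k$ is replaced by $\lfloor\theta k\rfloor$ for any $1\le\theta<2$, even if $3$ is replaced by $o(R)$.
\end{corollary}

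\begin{proof}
In (a) we have $m\sim D/R$ and $k=o(m)$. Corollary~\ref{cor:ap} gives $Rk/(m+K)-1\le R-\Capp\le Rk/(m+k)$, and the two theorems give the estimate for $\Cex$. The inequality in (b) follows from Theorem~\ref{thm:informal}. For its sharpness, fix $\kappa=k/m$ with $\theta(1+\kappa)<2$ and let $R\to\infty$. Then $\Cex(\lfloor\theta k\rfloor+1)/R\ge1-\theta\kappa/2>1/(1+\kappa)$.
\end{proof}

\subsubsection{The induced regularizer between the thresholds}

Let $\Reg_{K,C,R}(W)$ be the least squared $\ell_2$ norm of weights realizing $W$, or $+\infty$ if there are none. Let $\Reg^{\mathrm{SDP}}_{K,R}(W)$ be its minimum over $C$, which is the SDP relaxation of \citet{JRG22}. Their formula for $K=1$ bounds it above by $2\sqrt D$ times the nuclear norm of $W$.

\begin{corollary}\label{cor:reg}
Let $\Capp\le C<\Cex$. Then $\Reg_{K,C,R}$ is finite almost everywhere and is not convex. For every $B>0$ there is a nonempty open set on which $\Reg_{K,C,R}>B\cdot\Reg^{\mathrm{SDP}}_{K,R}$.
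\end{corollary}

\begin{proof}
Finiteness almost everywhere is Corollary~\ref{cor:ap}. Some $W_0$ is not realizable, whereas a convex function that is finite on a dense set is finite everywhere. Each sublevel set of $\Reg_{K,C,R}$ is a continuous image of a closed ball, so it is compact, and it omits $W_0$. Hence $\Reg_{K,C,R}(W)\to\infty$ as $W\to W_0$, while $\Reg^{\mathrm{SDP}}_{K,R}(W)$ stays bounded.
\end{proof}

\section{Discussion}

For small kernels, the sufficient condition $C\ge R$ in \eqref{eq:old} can be relaxed by about $R^2(K-1)/(2D)$ channels and no more. No statement that the induced regularizer is independent of $C$ can extend below that level.

We have not determined $\Cex$ for all parameters. When $R$ divides $D$, the bounds in Theorem~\ref{thm:informal} differ by at most $3+R^3k^2/(4D^2)$. When $RK$ is comparable to $D$, the lower bound $R\psi(k/m)$ and the better of our two upper bounds can differ by a factor of up to $3/2$, apart from additive constants. Closing this gap remains open, as do the corresponding thresholds for two dimensional inputs.

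\appendix

\section{Polynomial bases and the proof of Lemma~\ref{lem:criterion}}\label{app:bases}

\subsection{Known facts}

We use four published results. Basis vectors always carry their true degree as their formal degree.

\begin{fact}[{\citealp[Section 6.3]{K80}}]\label{fact:reduced}
Every submodule of $\bR[x]^R$ of rank $R$ has a \emph{reduced} basis $g_1,\dots,g_R$, meaning that the vectors $g_r(\infty)$ are independent. For any reduced basis, the elements of the submodule of degree less than $j$ form the space $\bigoplus_rP_{j-\deg g_r}\,g_r$, and the submodule has codimension $\sum_r\deg g_r$.
\end{fact}

\begin{fact}[\citealp{F75}]\label{fact:forney}
Every subspace $\mathcal V\subseteq\bR(x)^R$ has a \emph{minimal} basis, meaning a basis of polynomial vectors $b_c$ whose values are independent at every point of $\Sph$. If $q_c=\deg b_c$, then $\mathcal V\cap P_j^R=\bigoplus_cP_{j-q_c}\,b_c$. Minimal bases of $\mathcal V$ and of $\mathcal V^\perp$ have the same sum of degrees.
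\end{fact}

\begin{fact}[\citealp{DV19}]\label{fact:generic}
Let $n<R$. In the space of real $n\times R$ polynomial matrices with row degrees at most $d_1,\dots,d_n$, the following holds on a dense set. The rows have degrees exactly $d_i$ and form a minimal basis of their span $\mathcal V$, and the degrees in a minimal basis of $\mathcal V^\perp$ differ by at most one.
\end{fact}

\begin{fact}[{\citealp[Chapter 13]{LT85}}]\label{fact:bezout}
Let $p_1,p_2$ be coprime, with larger degree $s\ge1$. Then
\[
\operatorname{Bez}(x,a)=\frac{p_1(a)p_2(x)-p_2(a)p_1(x)}{x-a}
\]
has degree less than $s$ in each variable, and its $s\times s$ coefficient matrix is invertible.
\end{fact}

\subsection{The module of relations}

The module $M$ contains $(x^D-1)\bR[x]^R$, so it has rank $R$. Fix a reduced basis $g_1,\dots,g_R$ with degrees $\mu_1\le\dots\le\mu_R$. The map $y\mapsto y\cdot W$ embeds $\bR[x]^R/M$ in $A$. Fact~\ref{fact:reduced} therefore gives
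\begin{equation}\label{eq:mu}
\sum_r\mu_r\le D,\qquad h_W(j)=Rj-\sum_r(j-\mu_r)_+=\sum_r\min\{j,\mu_r\}.
\end{equation}
We also have
\begin{equation}\label{eq:corank}
\dim\operatorname{span}\{g_1(z),\dots,g_R(z)\}\ \ge\
\begin{cases}R,&z\in\Sph\setminus Z,\\ R-1,&z\in Z.\end{cases}
\end{equation}
At $\infty$ this holds because the basis is reduced. For finite $z$, the span contains the value of every complex linear combination of relations. If $z\notin Z$, use the relations $(x^D-1)\mathbf e_r$. If $z\in Z$, use $\alpha\,(x^D-1)/(x-z)$ for all $\alpha\in\bC^R$ with $\alpha\cdot W(z)=0$.

\subsection{The kernel of a Sylvester map}

For a system $Y$, let $Y^\perp\subseteq\bR(x)^R$ be the complement of its rows. Let $b_c$ be a minimal basis of $Y^\perp$, with degrees $q_c$, and let $\tau=\#\{c:q_c<k\}$. By Fact~\ref{fact:forney},
\begin{equation}\label{eq:kernel}
\ker\Phi_Y=\bigoplus_cP_{k-q_c}\,b_c,\qquad\text{and so}\qquad\rank\Phi_Y\ge k(R-\tau).
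\end{equation}
Suppose now that the $n$ rows of $Y$ form a minimal basis with degrees $d_i$. Then there are $R-n$ vectors $b_c$, and $\sum_cq_c=\sum_id_i$. The cokernel of $\Phi_Y$ has dimension
\begin{equation}\label{eq:coker}
\sum_i(d_i+k)-Rk+\sum_c(k-q_c)_+=\sum_c(q_c-k)_+ .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:criterion}}

Put $C=R-n$. Suppose that $W=Uv$ as in \eqref{eq:net}. Adjoin standard basis vectors to the columns of $U$, if necessary, until they span a subspace $\mathcal V\subseteq\bR(x)^R$ of dimension $C$. Since $\mathcal V$ is spanned by vectors of degree at most $k$, Fact~\ref{fact:forney} shows that its minimal basis has all $q_c\le k$. A minimal basis $Y$ of $\mathcal V^\perp$ satisfies $YU=0$, so it consists of relations. It is full by \eqref{eq:coker}.

Conversely, let $Y$ be full. For $z\in\Sph$, evaluation at $z$ maps the complexified target of $\Phi_Y$ onto $\bC^n$, and it sends $\Phi_Yu$ to $Y(z)u(z)$. Hence $Y(z)$ has rank $n$ for all $z$, so $Y$ is a minimal basis with degrees $d_i$. Let the columns of $U$ be a minimal basis of $Y^\perp$. By \eqref{eq:coker}, $U\in P_K^{R\times C}$. For $z\in Z$, the columns of $U(z)$ are a basis of $\ker Y(z)$, which contains $W(z)$. So there is a unique $v(z)$ with $W(z)=U(z)v(z)$. By uniqueness, $v$ commutes with conjugation, and it defines an element of $A^C$. \qed

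\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:first}: upper bounds}\label{app:upper}

The argument has four parts.
\begin{enumerate}
\item In \ref{app:two} we prove Lemma~\ref{lem:two}.
\item In \ref{app:sat} we show that its hypothesis holds unless the rank is already large.
\item In \ref{app:repair} we use these two lemmas to turn suitable starting relations into a full system.
\item In \ref{app:count} we choose the starting relations, which proves Theorem~\ref{thm:upper}.
\end{enumerate}
Theorem~\ref{thm:first} is proved in \ref{app:first}.

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Write $T=\ker\Phi_Y$ and $s=d_i+k$. Since the first $i$ rows are not full, some nonzero functional $\lambda=(\lambda_1,\dots,\lambda_i,0,\dots,0)$ on the target vanishes on the image of $\Phi_Y$. Since the first $i-1$ rows are full, its component $\lambda_i\in P_s^\ast$ is nonzero.

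\paragraph{Step 1. Choosing a point.} Pick $u_1\in T$ with $p_1=y'\cdot u_1\ne0$. Vanishing at any one of the finitely many zeros of $p_1$ in $\Sph$ defines a proper subspace of $y'\cdot T$. So there is $u_2\in T$ such that $p_2=y'\cdot u_2$ vanishes at none of them. Then $p_1,p_2$ are coprime and their larger degree is $s$. By Fact~\ref{fact:bezout}, the function $a\mapsto\lambda_i(\operatorname{Bez}(\cdot,a))$ is a nonzero polynomial. Fix a real $a$ at which it does not vanish.

\paragraph{Step 2. Raising the degree.} Replace $y_i$ by the relation $(x-a)y_i+\varepsilon y'$, of formal degree $d_i+1$. The new Sylvester map is $\Phi^0+\varepsilon\Phi'$. Here $\Phi^0$ has kernel $T$, and $\Phi'u$ has $y'\cdot u$ in block $i$ and zeros elsewhere. Two functionals on the new target vanish on the image of $\Phi^0$:
\[
\eta_1(f)=f_i(a),\qquad
\eta_2(f)=\sum_{j<i}\lambda_j(f_j)+\lambda_i\Big(\frac{f_i-f_i(a)}{x-a}\Big).
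\]
The determinant of the $2\times2$ matrix obtained by applying $\eta_1,\eta_2$ to $\Phi'u_1,\Phi'u_2$ is
\[
p_1(a)\,\lambda_i\Big(\frac{p_2-p_2(a)}{x-a}\Big)-p_2(a)\,\lambda_i\Big(\frac{p_1-p_1(a)}{x-a}\Big)
=\lambda_i(\operatorname{Bez}(\cdot,a))\ne0 .
\]
So $\Phi'u_1$ and $\Phi'u_2$ are independent modulo the image of $\Phi^0$.

For $\varepsilon\ne0$, both vectors lie in the image of $\Phi^0+\varepsilon\Phi'$, because $u_1,u_2\in T$. As $\varepsilon\to0$, the images of a fixed basis of a complement of $T$ converge to a basis of the image of $\Phi^0$. Hence for small $\varepsilon\ne0$ the rank is at least $\rank\Phi^0+2=\rank\Phi_Y+2$. \qed

\subsection{When the hypothesis of Lemma~\ref{lem:two} holds}\label{app:sat}

\begin{lemma}\label{lem:sat}
Let $1\le r\le R$ and $d\ge\mu_r$. Let $Y$ be a system whose rows include $j\ge0$ distinct basis vectors $g_s$ with $s>r$. If $\rank\Phi_Y<k(r+j-1)$, then there is $y'\in M_d$ such that the polynomials $y'\cdot u$ with $u\in\ker\Phi_Y$, of formal degree $d+k-1$, have no common zero in $\Sph$.
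\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $R-\tau\le r+j-2$. Let $B$ be the $R\times\tau$ matrix whose columns are the $b_c$ with $q_c<k$. For every $z\in\Sph$, the matrix $B(z)$ has rank $\tau$, and its column space is spanned by the values at $z$ of $\ker\Phi_Y$. So we need $y'(z)^\top B(z)\ne0$ for all $z$.

Let $G$ be the matrix whose rows are $g_1,\dots,g_r$ and the $j$ given vectors $g_s$. By \eqref{eq:corank}, $G(z)$ has rank $r+j$ for $z\notin Z$, and rank at least $r+j-1$ for $z\in Z$. Since
\[
\rank G(z)B(z)\ge\rank G(z)-(R-\tau),
\]
the product has rank at least $2$ for $z\notin Z$, and at least $1$ for $z\in Z$. Its last $j$ rows are zero, since those $g_s$ are rows of $Y$. The same rank bounds therefore hold for its first $r$ rows.

Consider $y'=\sum_{s\le r}p_sg_s$ with $p_s$ of formal degree $d-\mu_s\ge0$, allowing complex coefficients for now. At any one point the values $p_s(z)$ are arbitrary. So the equation $y'(z)^\top B(z)=0$ has codimension at least $2$ for $z\notin Z$, and codimension at least $1$ for each of the finitely many $z\in Z$. Since $\Sph$ has complex dimension one, the tuples $(p_s)$ that satisfy the equation for some $z$ lie in a proper algebraic subset. Some real tuple lies outside that subset.
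\end{proof}

\subsection{Repairing a system}\label{app:repair}

\begin{proposition}\label{prop:repair}
Suppose that indices $r_1<\dots<r_n\le R$ satisfy
\begin{equation}\label{eq:schedule}
\sum_{j\le i}(2\mu_{r_j}+k)\le k(r_i-1)\qquad\text{for }i=1,\dots,n.
\end{equation}
Then $W$ is realizable with $R-n$ channels.
\end{proposition}

\begin{proof}
Condition \eqref{eq:schedule} forces $n<R$, so by Lemma~\ref{lem:criterion} it suffices to find a full system with $n$ rows. Start with $y_i=g_{r_i}$ and $d_i=\mu_{r_i}$. Write $\rho_\ell$ for the rank of the Sylvester map of the first $\ell$ rows.

While the system is not full, perform the following step. Let $i$ be least such that the first $i$ rows are not full. Replace $y_i$ by an element of $M_{d_i+1}$ that maximizes all of $\rho_i,\dots,\rho_n$, and increase $d_i$ by one. Such an element exists, because each maximum is attained on a nonempty Zariski open set. No $\rho_\ell$ decreases, since the old $y_i$ is a candidate. The index $i$ never decreases, so the rows after it are still the original basis vectors.

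We claim that after $e$ steps, if the system is not yet full and $i$ is the current index, then
\begin{equation}\label{eq:invariant}
\rho_\ell\ge\ell k+2e\qquad\text{for }i\le\ell\le n.
\end{equation}
For $e=0$ the first $\ell$ rows are independent over $\bR(x)$, so $\tau\le R-\ell$ in \eqref{eq:kernel}, and the claim follows.

Assume \eqref{eq:invariant}. All $e$ steps so far acted on the first $i$ rows, so their target has dimension $\sum_{j\le i}(\mu_{r_j}+k)+e$. This exceeds $\rho_i\ge ik+2e$. Hence
\begin{equation}\label{eq:steps}
e+1\le\sum_{j\le i}\mu_{r_j}.
\end{equation}
Fix $\ell\ge i$. There are two cases.

\emph{Case 1: $\rho_\ell\ge k(r_i+\ell-i-1)$.} By \eqref{eq:schedule} and \eqref{eq:steps}, we already have
\[
\rho_\ell\ge\ell k+2\sum_{j\le i}\mu_{r_j}\ge\ell k+2(e+1).
\]

\emph{Case 2: $\rho_\ell<k(r_i+\ell-i-1)$.} Apply Lemma~\ref{lem:sat} to the first $\ell$ rows, with $r=r_i$, $j=\ell-i$ and $d=d_i+1$. It supplies the hypothesis of Lemma~\ref{lem:two}, so the next step increases $\rho_\ell$ by at least $2$.

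This proves the claim for $e+1$. By \eqref{eq:steps} the number of steps is bounded, so the process ends with a full system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:count}

For real $t\in[1,R]$ put $c(t)=1+2\mu_{\lceil t\rceil}/k$. This function is at least $1$, nondecreasing and left continuous. Set $t_0=1$. Given $t_{i-1}$, let $t_i$ be the least $t\in[t_{i-1},R]$ with $c(t)\le t-t_{i-1}$. The set of such $t$ is closed. If it is empty, stop and put $n=i-1$.

Write $L_i=t_i-t_{i-1}$ for $1\le i\le n$. Minimality and left continuity give $L_i=c(t_i)$, so $1\le L_1\le\dots\le L_n$. The indices $r_i=\lceil t_i\rceil$ are therefore strictly increasing, and
\[
\sum_{j\le i}(2\mu_{r_j}+k)=k\sum_{j\le i}L_j=k(t_i-1)\le k(r_i-1).
\]
By Proposition~\ref{prop:repair}, $W$ is realizable with $R-n$ channels. It remains to bound $n$ from below.

Put $L_0=0$, $t_{n+1}=R$ and $L_{n+1}=R-t_n$. For $1\le i\le n+1$ and $t_{i-1}<t<t_i$, monotonicity and minimality give $c(t)\ge\max\{L_{i-1},\,t-t_{i-1}\}$. Thus
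\[
\int_{t_{i-1}}^{t_i}c(t)\,dt\ \ge\
\begin{cases}(L_{i-1}^2+L_i^2)/2,&L_i\ge L_{i-1},\\ L_i^2,&L_i<L_{i-1},\end{cases}
\]
and the second case can occur only for $i=n+1$. Summing, $\int_1^Rc$ is at least a weighted sum of $L_1^2,\dots,L_{n+1}^2$ in which one weight is $1/2$ and the others are $1$. These lengths add up to $R-1$. By the Cauchy--Schwarz inequality and \eqref{eq:mu},
\[
\frac{(R-1)^2}{n+2}\le\int_1^Rc(t)\,dt\le R-1+\frac{2D}{k}.
\]
Therefore
\[
R-n\le3+\frac{2D(R-1)}{2D+(R-1)k}\le3+\frac{2DR}{2D+Rk}=R-\frac{R^2k}{2D+Rk}+3 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:first}}\label{app:first}

The first assertion follows from Theorem~\ref{thm:lower}. For the second, suppose that some $W$ is not realizable with $R-1$ channels. We show that $(R-1)(R-3)k\le2D$.

For $d\ge0$, let $\rho(d)$ be the largest rank of the Sylvester map of one relation of formal degree $d$. It is nondecreasing, and $\rho(d)<d+k$ by Lemma~\ref{lem:criterion}. Let $\nu(b)=\#\{r:\mu_r\le b\}$. For every $b\ge1$,
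\begin{equation}\label{eq:alt}
\rho(b)\ge\rho(b-1)+2\qquad\text{or}\qquad\rho(b)\ge k(\nu(b)-1).
\end{equation}
Indeed, if the second inequality fails, then Lemma~\ref{lem:sat} with $r=\nu(b)$ and $j=0$, followed by Lemma~\ref{lem:two}, applies to a relation attaining $\rho(b-1)$.

For $0<t\le k(R-1)$ put $f(t)=k+\mu_{\lceil t/k\rceil+1}$. We prove by induction that
\[
\int_0^sf(t)\,dt\ge\frac{s^2}{2}\qquad\text{for all integers }0\le s\le k(R-1).
\]
For $s\le2k$ this follows from $f\ge k$. Let $s>2k$ and $d=s-k$. Since $\rho(d)<s<2d$, the first inequality in \eqref{eq:alt} fails for some $b\in\{1,\dots,d\}$. Take the largest such $b$ and put $s'=\rho(b)$. Then
\[
s'\ge k(\nu(b)-1)\qquad\text{and}\qquad s'+2(d-b)\le\rho(d)<s .
\]
The second statement gives $s'<s$ and $b+k>(s+s')/2$. The first shows that every $t>s'$ has $\lceil t/k\rceil+1>\nu(b)$, so that $f(t)>b+k$. Hence $\int_{s'}^sf\ge(s^2-s'^2)/2$, and the induction hypothesis at $s'$ completes the step.

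At $s=k(R-1)$ we obtain
\[
\tfrac12k^2(R-1)^2\le k\sum_{r=2}^R(k+\mu_r)\le k^2(R-1)+kD,
\]
which rearranges to $(R-1)(R-3)k\le2D$. \qed

\section{Proof of Theorem~\ref{thm:lower}: lower bound}\label{app:lower}

Since $\psi\le1$, we may assume that $C=R-n$ with $1\le n<R$.

\paragraph{Step 1. The relations of $W^\ast$.} The vectors
\[
x^m\mathbf e_r-\mathbf e_{r+1}\quad(1\le r<R),\qquad x^{D-(R-1)m}\mathbf e_R-\mathbf e_1
\]
are relations of degree at least $m$. Their values at $\infty$ are independent and their degrees sum to $D$, so they generate a submodule of codimension $D$. The module $M$ also has codimension $D$, because the first entry of $W^\ast$ is $1$. Hence these vectors form a reduced basis of $M$.

By Fact~\ref{fact:reduced}, a nonzero relation has formal degree $m+e$ for some $e\ge0$, and each of its entries then lies in
\begin{equation}\label{eq:gap}
P_{e+1}+x^mP_{e+1}.
\end{equation}

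\paragraph{Step 2. A subspace with small image.} By Lemma~\ref{lem:criterion} there is a full system $y_1,\dots,y_n$. Its rows are nonzero, so their formal degrees are $m+e_i$ with $e_i\ge0$. Write $k=(a-1)m+s$ with $a\ge1$ and $1\le s\le m$. The target of $\Phi_Y$ has dimension
\[
t=anm+\sum_i(s+e_i),
\]
and $t\le Rk$ because $\Phi_Y$ is surjective.

Let $S=\bigoplus_{j=0}^{a-1}x^{jm}P_s$, a subspace of $P_k$ of dimension $as$. By \eqref{eq:gap},
\[
y_i\cdot S^R\subseteq\sum_{j=0}^{a}x^{jm}P_{s+e_i}.
\]
So $\Phi_Y(S^R)$ has dimension at most $(a+1)\sum_i(s+e_i)=(a+1)(t-anm)$. Since $S^R$ has codimension $R(k-as)$ in the domain, surjectivity gives
\[
t\le(a+1)(t-anm)+R(k-as).
\]
Rearranging and using $t\le Rk$,
\[
a(a+1)nm\le at+R(k-as)\le R\big(k+a(a-1)m\big).
\]
Therefore
\[
C=R-n\ge R\cdot\frac{2a-k/m}{a(a+1)}=R\,\psi(k/m).
\]
This proves the theorem. \qed

\section{Proofs for Section~\ref{sec:approx}: approximate realization}\label{app:closure}

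\subsection{Proof of Theorem~\ref{thm:closure}}

If $W=Uv$, then every $x^iw_r$ with $i<j$ lies in the span of the $C(k+j)$ elements $x^{i'}v_c$ with $i'<k+j$. Upper bounds on rank pass to limits, so the condition is necessary.

For sufficiency we may assume that $n=R-C\ge1$. By \eqref{eq:mu}, $h_W(\mu_n)=\mu_1+\dots+\mu_n+C\mu_n$. The hypothesis at $j=\mu_n$, which is trivially true if $\mu_n=0$, gives
\begin{equation}\label{eq:sum}
\mu_1+\dots+\mu_n\le Ck .
\end{equation}
Let $Y$ be the matrix with rows $g_1,\dots,g_n$. We perturb $Y$ twice, keeping $W(z)$ close to its kernel at every $z\in Z$.

\paragraph{Step 1. Restoring rank on $Z$.} Let $Z_0$ be the set of $z\in Z$ with $\rank Y(z)<n$. By \eqref{eq:corank} the rank there is $n-1$, so $\ker Y(z)$ has dimension $C+1\ge2$. For $z\in Z_0$, choose a nonzero row vector $\alpha_z$ with $\alpha_zY(z)=0$. Choose also a row vector $\beta_z$ that vanishes on $W(z)$ but not on all of $\ker Y(z)$. Make both choices commute with conjugation.

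Interpolation gives a real polynomial matrix $Y'$ with $\alpha_zY'(z)=\beta_z$ for all $z\in Z_0$. Subtracting a product $YH$ from $Y'$ preserves these equations. Since $Y(\infty)$ has rank $n$, a suitable $H=x^\delta H_0$ with $H_0$ constant lowers $\delta=\max_r(\deg Y'_r-\mu_r)$ whenever $\delta>0$, where $Y'_r$ is row $r$ of $Y'$. So we may assume that $\deg Y'_r\le\mu_r$ for every $r$.

Put $Y_\varepsilon=Y+\varepsilon Y'$ with $\varepsilon\ne0$. For $z\in Z_0$, the row space of $Y_\varepsilon(z)$ is spanned by $\beta_z$ and by $n-1$ vectors that converge to a basis of the row space of $Y(z)$. The vector $\beta_z$ lies outside the latter space. So for small $\varepsilon$ the matrix $Y_\varepsilon(z)$ has rank $n$, and as $\varepsilon\to0$ its kernel converges to $\ker Y(z)\cap\ker\beta_z$. For $z\in Z\setminus Z_0$, the rank is also $n$ and the kernel converges to $\ker Y(z)$. In both cases the limit contains $W(z)$.

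\paragraph{Step 2. Balancing the degrees.} Fix a small $\varepsilon$. By Fact~\ref{fact:generic}, arbitrarily close to $Y_\varepsilon$ there is a minimal basis $\widetilde Y$ with degrees $\mu_1,\dots,\mu_n$ for which the degrees $q_1,\dots,q_C$ of $\widetilde Y^\perp$ differ by at most one. By \eqref{eq:sum} their sum is at most $Ck$, so each is at most $k$. By \eqref{eq:coker}, $\Phi_{\widetilde Y}$ is surjective.

For $z\in Z$, let $\widetilde W(z)$ be the Hermitian orthogonal projection of $W(z)$ onto $\ker\widetilde Y(z)$. This commutes with conjugation, so it defines $\widetilde W\in A^R$. Then $\widetilde Y$ is a full system for $\widetilde W$, and $\widetilde W\in\mathcal F_{K,C}$ by Lemma~\ref{lem:criterion}. Kernels vary continuously among matrices of rank $n$. So $\widetilde W$ is as close to $W$ as we wish, once $\varepsilon$ is small and $\widetilde Y$ is close enough to $Y_\varepsilon$. \qed

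\subsection{Proof of Corollary~\ref{cor:ap}}

Every $W$ satisfies $h_W(j)\le\min\{Rj,D\}$. Equality holds for all $j$ when $w_r=x^{\lfloor(r-1)D/R\rfloor}$, since the cyclic gaps between these exponents are $m$ or $m+1$. By Theorem~\ref{thm:closure}, $\mathcal F_{K,C}$ is therefore dense if and only if
\[
C\ge\frac{\min\{Rj,D\}}{k+j}\qquad\text{for all }j\ge0 .
\]
The right side increases for $j\le m$ and decreases for $j\ge m+1$. This gives the formula for $\Capp$.

If $C<\Capp$, the closure of $\mathcal F_{K,C}$ is a proper subset defined by the vanishing of minors, so it has measure zero. If $C\ge\Capp$, then $\mathcal F_{K,C}$ is dense. It is also semialgebraic, being the image of a polynomial map. Its complement is then semialgebraic with empty interior, and so has measure zero. \qed

\end{document}
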